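# On the undecidability of finite termination for the Greedy Rank-One Update Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract** The Greedy Rank-One Update Algorithm converges for every invertible linear system. The number of updates it needs to reach the exact solution is called the greedy rank. We prove that no algorithm decides whether this number is finite. This holds already for the identity matrix and integer tensors of one fixed, sufficiently large format $N\times N\times N$, where the method just subtracts exact best rank-one approximations. In that format the finite greedy ranks have no computable bound in terms of the entries. We also construct an integer tensor for which neither the mean angle nor the asymptotic convergence factor exists. The same phenomena occur for tensors of order two, with suitable system matrices arbitrarily close to the identity. All these results are independent of how ties between minimizers are broken.

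## 1 Introduction

In [2], Ammar, Chinesta and Falcó prove that an invertible linear system can be solved by repeatedly adding the rank-one tensor that most reduces the residual. They attach two objects to this process. One is the *greedy rank* of the solution, the number of nonzero updates. The other is a sequence of angles which determines the speed of convergence. In their experiments the angles oscillate around a constant, about $1.39$ for a random $14\times14\times14$ tensor and the identity matrix, and this leads them to study the *mean angle*.

We ask two questions about these objects. Can one tell from the data whether the greedy rank is finite? When it is infinite, must the mean angle converge? For the identity matrix and tensors of order two, the greedy rank is the ordinary rank, by the Eckart–Young theorem. We show that in order three, and in a large enough format, both answers are negative. The reason is that the subtraction of best rank-one approximations can carry out any computation, and reach the zero tensor exactly when the computation halts.

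Earlier work describes how this subtraction differs from the matrix case. It can increase the rank [14], and decompositions with optimal truncations generically do not exist [15]. The closest results are in [6] and [12], which study tensors exhausted by finitely many critical rank-one approximations. Horobeţ and Turatti [6] show that in the symmetric case these are, up to closure, the weakly orthogonally decomposable tensors. Ribot, Horobeţ, Seigal and Turatti [12] characterize the decompositions that are valid in every order, and bound their length by $N^2$ in format $N\times N\times N$. Our results show that for general greedy decompositions there is neither an effective characterization nor a computable bound on the length.

The known hardness results are of another kind. Best rank-one approximation is NP-hard as the format grows [5], and tensor rank over the ring $\mathbb Z$ is undecidable [13]. Here the format is fixed and the scalars are real, so Tarski's theorem allows one to compute the rank, the border rank and any finite number of updates.

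Matching Pursuit [9] is known to be chaotic for certain dictionaries [4], and piecewise affine maps are known to simulate machines [3, 8, 11]. We take the encoding of machines from the latter tradition. Our difficulty is that the dictionary cannot be chosen. It consists of all rank-one tensors, and the minimizer normally moves nonlinearly with the residual. We construct linear spaces of tensors on which the global minimizers stay in a fixed finite set, and which reproduce Matching Pursuit on a prescribed, nearly orthonormal basis. We then program such a basis.

Section 2 states the results, and Sections 3 and 4 contain the two constructions. Section 5 applies them to the greedy rank and to the angles. Some limitations are discussed at the end.

## 2 Definitions and Statement of Main Results

All vector norms are Euclidean, and matrices carry the operator norm. Let $\mathcal S_1$ be the set of tensors $\mathbf x_1\otimes\cdots\otimes\mathbf x_d$ with $\mathbf x_i\in\mathbb R^{N_i}$, and let $A$ be an invertible matrix acting on $\mathbb R^{N_1\cdots N_d}$. A *run* from $\mathbf f$ is any sequence with $\mathbf r_0=\mathbf f$ and

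$$\mathbf r_n=\mathbf r_{n-1}-A\mathbf y_n,\qquad \mathbf y_n\in\operatorname{argmin}_{\mathbf y\in\mathcal S_1}\|\mathbf r_{n-1}-A\mathbf y\|. \tag{1}$$

The minimizers are found by maximizing $|\langle\mathbf r_{n-1},A\mathbf y\rangle|/\|A\mathbf y\|$ and scaling optimally. Thus $\|\mathbf r_n\|^2=\|\mathbf r_{n-1}\|^2-\|A\mathbf y_n\|^2$. The greedy rank, the angles and the mean angle of [2] are given by

$$\operatorname{rank}^G_\otimes(A^{-1}\mathbf f)=\inf\{n:\mathbf r_n=\mathbf 0\},\qquad \theta_n=\arcsin\frac{\|\mathbf r_n\|}{\|\mathbf r_{n-1}\|},\qquad \bar\theta_n=\frac1n\sum_{j=1}^n\theta_j. \tag{2}$$

We call $\mathbf f$ *unambiguous* if all runs from $\mathbf f$ have the same sequence of norms. Then the quantities (2) do not depend on the run.

Fix any $\varepsilon_0\in(0,1)$. We consider systems of two types.

- **Type I:** $d=3$, $N_1=N_2=N_3=N$ and $A=I$.
- **Type II:** $d=2$, $N_1=N_2=N$, and $A$ is rational with $\|A-I\|<\varepsilon_0$.

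Choosing a system of type I only means choosing $N$.

**Theorem 1** *Let $\mathcal W\subset\mathbb N$ be recursively enumerable. For either type there are a system and integer tensors $\mathbf a,\mathbf b$ such that, for every $c\in\mathbb N$, the tensor $\mathbf f_c=2^c\mathbf a+\mathbf b$ is unambiguous and*

$$\operatorname{rank}^G_\otimes(A^{-1}\mathbf f_c)<\infty\iff c\in\mathcal W.$$

**Corollary 1** *There is a fixed system of either type with the following properties.*

1. *No algorithm decides whether an unambiguous integer right-hand side gives a finite greedy rank.*
2. *The finite greedy ranks of such right-hand sides are not bounded by any computable function of their entries.*
3. *The set of right-hand sides for which some run terminates is not semialgebraic. Neither is the set for which every run terminates.*

*For $A=I$ this holds in every format with at least three sufficiently large factors.*

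*Proof* Take $\mathcal W$ undecidable, which gives 1. Termination within a given number of steps is a first-order statement over $\mathbb R$, hence decidable, so 2 follows from 1. A semialgebraic set meets the line $\{t\mathbf a+\mathbf b\}$ in finitely many intervals, which would make $\mathcal W$ finite or cofinite. This gives 3. Finally, for $A=I$, runs are unaffected by padding with zeros and by tensoring with further unit vectors. $\square$

**Theorem 2** *For either type there are a system and an unambiguous integer right-hand side, with infinite greedy rank, for which neither $\bar\theta_n$ nor $\|\mathbf r_n\|^{1/n}$ converges.*

Both theorems come from an exact simulation result. Write $\xi=(\xi_0,\dots,\xi_k)\in\mathbb R^{k+1}$. Rational linear forms $\ell_1,\dots,\ell_q$ and rational square matrices $M_1,\dots,M_q$ define a *threshold map*

$$F(\xi)=\sum_{j\in\mathcal J(\xi)}M_j\xi,\qquad \mathcal J(\xi)=\{j:\ell_j(\xi)>0\}.$$

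We call $\mathcal J(\xi)$ the *pattern* of $\xi$.

**Theorem 3** *Let $F$ be a threshold map, and let $\mathcal K\subset\{\xi_0=1\}$ be a compact set on which no $\ell_j$ has a zero. For either type there are a system, an integer $T\ge1$, a rational $\omega>0$ and an injective rational linear map $\Theta$ such that, for all $\xi\in\mathcal K$, every run from $\Theta\xi$ satisfies*

$$\mathbf r_T=\omega\,\Theta F(\xi).$$

*The norms of $\mathbf r_0,\dots,\mathbf r_{T-1}$ are positive and do not depend on the run.*

The following standard fact keeps our constructions rational.

**Lemma 1** *Let $Q$ be a rational positive definite $n\times n$ matrix. Every real $4n\times 4n$ solution of $S^TS=I_4\otimes Q$, and every real $4n\times n$ solution of $S^TS=Q$, is a limit of rational solutions.*

*Proof* The matrix $Q$ is rationally congruent to a diagonal matrix. A positive rational $a$ is a sum of four rational squares, so $aI_4=U^TU$, where $U$ is the matrix of a rational quaternion. This gives a rational solution of the first equation, whose first $n$ columns solve the second. Any two real solutions differ by an orthogonal factor on the left. Rational orthogonal matrices are dense, as one sees by approximating a product of reflections. $\square$

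## 3 Matching Pursuit inside the Rank-One Minimization Problem

Let $g_1,\dots,g_m$ be unit vectors, called *atoms*. Their *coherence* is $\max_{i\ne j}|\langle g_i,g_j\rangle|$. For $r\ne0$ in their span, a *pursuit step* is

$$r\mapsto r'=r-\sigma g_i,\qquad \sigma=\langle r,g_i\rangle,$$

where $i$ maximizes $|\langle r,g_i\rangle|$. The step has *margin* $\mu$ if $|\langle r,g_j\rangle|\le(1-\mu)|\sigma|$ for all $j\ne i$.

**Proposition 1** *Given $m\ge2$, $\mu\in(0,1)$ and $L_0$, there is $\delta\in(0,1/m)$ with the following property. Let $g_1,\dots,g_m$ have rational Gram matrix $G$ and coherence at most $\delta$. For either type there are a system, an integer $L$ and a linear map $\Lambda$ on the span of the atoms such that:*

1. *the tensors $\Lambda g_i$ are rational, and $\|\Lambda r\|^2=L\|r\|^2$;*
2. *if $r\mapsto r'=r-\sigma g_i$ has margin $\mu$, then every run from $\Lambda r$ has $\mathbf r_L=\Lambda r'$, and $\|A\mathbf y_n\|=|\sigma|$ for $1\le n\le L$.*

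*Here $L\ge L_0$ for type I, and $L=1$ for type II.*

*Proof for type II* Let $N=4m$ and $\tilde G=I_4\otimes G$. For small $\delta<\mu$, Lemma 1 gives a rational $B$ with $B^TB=\tilde G$ and $\|B-I\|<\varepsilon_0$. Let $A$ act as $B$ on the span of the tensors $e_j\otimes e_j$, and as the identity on its orthogonal complement. Put $\Lambda g_j=A(e_j\otimes e_j)$.

If $\mathbf y\in\mathcal S_1$ has diagonal entries $w_j$, then $\|\mathbf y\|\ge\sum|w_j|$ by the Cauchy–Schwarz inequality. Hence

$$\|A\mathbf y\|^2=\|\mathbf y\|^2+\sum_{j\ne l}\tilde G_{jl}w_jw_l\ge w_i^2+(1-\delta)\sum_{(j,l)\ne(i,i)}|w_jw_l|,$$

whereas

$$\langle\Lambda r,A\mathbf y\rangle^2=\Big(\sum_{j\le m}\langle r,g_j\rangle w_j\Big)^2\le\sigma^2\Big(w_i^2+(1-\mu)\sum_{(j,l)\ne(i,i)}|w_jw_l|\Big).$$

Thus $|\langle\Lambda r,A\mathbf y\rangle|\le|\sigma|\,\|A\mathbf y\|$, with equality exactly for the multiples of $e_i\otimes e_i$. The unique update is $\sigma e_i\otimes e_i$. $\square$

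For type I we replace each atom by a sum of many rank-one tensors.

### 3.1 Configurations of singular triples

We regard a tensor $\mathbf r$ as a trilinear form. A tensor $x\otimes y\otimes z$ with unit factors is *singular for $\mathbf r$ with value $\gamma$* if

$$\mathbf r(\cdot,y,z)=\gamma x,\qquad \mathbf r(x,\cdot,z)=\gamma y,\qquad \mathbf r(x,y,\cdot)=\gamma z. \tag{3}$$

A *configuration* on a finite set $\mathcal P$ consists of families $(\mathbf t_v)_{v\in V_p}$, $p\in\mathcal P$, indexed by disjoint sets of equal size. Here $\mathbf t_v=x_v\otimes y_v\otimes z_v$ has rational unit factors. Writing $\Sigma_p=\sum_{v\in V_p}\mathbf t_v$, we require the following.

- **(C1)** Within each family the $y_v$ are orthonormal, the $z_v$ are orthonormal, and $|\langle x_v,x_{v'}\rangle|\le5/8$ for $v\ne v'$.
- **(C2)** There is a matrix $\gamma$ such that each $\mathbf t_v$, $v\in V_p$, is singular for $\Sigma_{p'}$ with value $\gamma_{pp'}$.

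Condition (C1) implies (C2) for $p=p'$, with $\gamma_{pp}=1$.

A configuration on $\mathcal P'$ can be *pulled back* along any map $\mathcal P\to\mathcal P'$, by repeating families. Two configurations on $\mathcal P$ also have a *product*, with index sets $V_p\times V'_p$ and factors $x_v\otimes x'_{v'}$, $y_v\otimes y'_{v'}$, $z_v\otimes z'_{v'}$. Inner products and the contractions (3) multiply. So the product is a configuration, with matrix $(\gamma_{pp'}\gamma'_{pp'})$.

**Lemma 2** *There is a configuration on $\{0,+,-\}$ with $\gamma_{0\pm}=\gamma_{\pm0}=1/2$ and $\gamma_{+-}=\gamma_{-+}=0$. Each family is orthonormal in all three factors. Corresponding factors from the families $0$ and $+$ have inner product $\pm1/2$. Every term of the family $+$ is orthogonal in at least two factors to every term of the family $-$.*

*Proof* Index the standard basis of $\mathbb R^4$ by the field $\mathbb F_4$, and take $w\in\mathbb F_4$ with $1+w+w^2=0$. For the four additive characters $\chi$, put $h_\chi=\frac12\sum_a\chi(a)e_a$. The three families are

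$$h_\chi\otimes h_\chi\otimes h_\chi,\qquad e_a\otimes e_{wa}\otimes e_{w^2a},\qquad e_a\otimes e_{wa+1}\otimes e_{w^2a+1}.$$

The index triples $(a,b,c)$ of the last two families are distinct and have sum zero. So any two of them agree in at most one place.

We have $\Sigma_0=\frac12\sum_{a+b+c=0}e_a\otimes e_b\otimes e_c$, which gives $\gamma_{\pm0}=1/2$. Since $\chi(b)\chi(c)=\chi(a)$, we also have $\Sigma_\pm(\cdot,h_\chi,h_\chi)=\frac14\sum_a\chi(a)e_a=\frac12h_\chi$. The other two contractions are computed in the same way. $\square$

The next configuration has an adjustable value. It uses an orthogonal signing of the folded cube, in the manner of Huang's signing of the cube [7] and its extension to other Cayley graphs [1].

**Lemma 3** *For every rational $s\in(0,1/2]$ there is a configuration on $\{1,2\}$ with $\gamma_{12}=\gamma_{21}=s$.*

*Proof* Write $s=a/b$, and put $n=4b^2$ and $h=2b(b-a)$. Then $h$ is even and $1-2h/n=s$. Let $V=\mathbb F_2^n/\langle(1,\dots,1)\rangle$, and let $\epsilon_1,\dots,\epsilon_n\in V$ be the classes of the unit vectors. Represent each class by the vector with $v_n=0$. On $\mathbb R^V$ define

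$$\Gamma_0e_v=(-1)^{v_1+\dots+v_{n-1}}e_v,\qquad \Gamma_ie_v=(-1)^{v_1+\dots+v_{i-1}}e_{v+\epsilon_i}\quad(1\le i<n).$$

These are $n$ anticommuting orthogonal involutions. As $4$ divides $n$, the product $\Gamma_n=\Gamma_0\Gamma_1\cdots\Gamma_{n-1}$ is an involution which anticommutes with each of them, and $\Gamma_ne_v=\pm e_{v+\epsilon_n}$. Therefore

$$Y=n^{-1/2}(\Gamma_1+\dots+\Gamma_n)$$

is rational, symmetric and orthogonal. Moreover $Y_{uv}^2=1/n$ if $u+v$ is one of the $\epsilon_i$, and $Y_{uv}=0$ otherwise.

For an $h$-element set $S\subset\{1,\dots,n\}$, the character $\chi_S(v)=(-1)^{\sum_{i\in S}v_i}$ is well defined on $V$. Let $x_v$ have coordinates $\chi_S(v)/\binom nh$, each $S$ being listed $\binom nh$ times. This is a rational unit vector, and $\langle x_u,x_v\rangle$ is the average of $\chi_S(u+v)$ over $S$. Counting gives

$$\langle x_v,x_{v+\epsilon_i}\rangle=s,\qquad \frac1n\sum_{i=1}^nx_{v+\epsilon_i}=s\,x_v. \tag{4}$$

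If $u\ne v$, then $u+v$ has a coordinate equal to $1$ and a coordinate equal to $0$. The sets $S$ containing exactly one of these two positions cancel in pairs. Their proportion is $\frac{2h(n-h)}{n(n-1)}\ge\frac{1-s^2}2\ge\frac38$. Hence $|\langle x_u,x_v\rangle|\le5/8$.

Take the families $x_v\otimes e_v\otimes e_v$ and $x_v\otimes Ye_v\otimes Ye_v$. They satisfy (C1). By (4),

$$\Sigma_2(\cdot,e_v,e_v)=\sum_uY_{uv}^2x_u=sx_v,\qquad \Sigma_2(x_v,\cdot,e_v)=\sum_u\langle x_u,x_v\rangle Y_{uv}Ye_u=sY^2e_v=se_v.$$

The third contraction equals the second. The isometry $I\otimes Y\otimes Y$ exchanges the two families, and this completes (C2). $\square$

Now let $\mathcal P=\{1,\dots,m\}\times\{+,-\}$. A *cut* along a subset of $\mathcal P$, with parameter $s$, is the pullback of Lemma 3 which sends the subset to $1$ and its complement to $2$. Let $\zeta=4^{-b}$, where the integer $b$ will be chosen large, depending only on $m$, $\mu$ and $L_0$. We form the product of the following configurations.

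- **(a)** For each $i$, the pullback of Lemma 2 which sends $(i,\pm)$ to $\pm$ and all other indices to $0$.
- **(b)** For each two-element set $e\subset\mathcal P$, a cut along $e$ with a rational parameter $s_e\in[1/4,1/2]$. For each $p$, a cut along $\{p\}$ with parameter $4^{-2m}/\prod_{e\ni p}s_e$, which is at most $1/4$.
- **(c)** For each $p$, $b$ copies of the pullback of Lemma 2 which sends $p$ to $0$ and all other indices to $+$.

For $p=(i,\varsigma)$ and $p'=(j,\varsigma')$ with $i\ne j$, the three groups contribute the factors $1/4$, $4^{-4m}s_{\{p,p'\}}^{-2}$ and $\zeta$. Hence

$$\gamma_{pp'}=c\,s_{\{p,p'\}}^{-2},\qquad c=4^{-4m-1}\zeta.$$

The entry between $(i,+)$ and $(i,-)$ is zero, and for these pairs we take $s_e=1/3$. Put $\delta=12c\le\zeta$, and choose the remaining parameters by

$$s_{\{p,p'\}}^{-1}=3+\varsigma\varsigma'\,G_{ij}/\delta\in[2,4].$$

Define $\mathbf E_i=\Sigma_{(i,+)}-\Sigma_{(i,-)}$. Since $(3+t)^2-(3-t)^2=12t$, each $\mathbf t_v$ with $v\in V_{(i,\varsigma)}$ is singular for $\mathbf E_j$ with value $\varsigma G_{ij}$. This also holds for $j=i$.

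Change the sign of $x_v$ in all the families $(i,-)$. Put $\mathcal V_i=V_{(i,+)}\cup V_{(i,-)}$ and $L=|\mathcal V_i|\ge4^b$. Pad the three factor spaces with zeros to a common dimension $N$. We obtain these properties.

- **(P1)** $\mathbf E_i=\sum_{v\in\mathcal V_i}\mathbf t_v$, and each of these terms is singular for $\mathbf E_j$ with value $G_{ij}$. In particular $\langle\mathbf E_i,\mathbf E_j\rangle=LG_{ij}$.
- **(P2)** Distinct terms of $\mathbf E_i$ are orthogonal in at least two factors. This is two-orthogonality in the sense of [12, 15].
- **(P3)** Each family is partitioned into *cells* $C$, and there are subspaces $X_C,Y_C,Z_C$ containing $x_v,y_v,z_v$ for all $v\in C$. In each factor, the subspaces of distinct cells of one family are orthogonal. Unit vectors in subspaces from different families have inner product at most $\zeta$ in modulus.

For (P3), group the indices of a family by their component in (c). If this component has first factor $x$, then $X_C$ is the tensor product of $x$ with the whole first factor space of (a) and (b). The spaces $Y_C$ and $Z_C$ are defined likewise.

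### 3.2 Global optimality

The dimension $N$ depends on the denominators of $G$, so the next estimate has to be uniform in $N$.

**Lemma 4** *The following holds if $\zeta$ is small enough in terms of $m$ and $\mu$. Let $\mathbf r=\sum_va_v\mathbf t_v$, where $a_v=1$ on a nonempty set $U$ and $|a_v|\le1-\mu/2$ outside $U$. Suppose that all $\mathbf t_v$, $v\in U$, are singular for $\mathbf r$ with the same value $\sigma$, and that $|\sigma-1|\le m\zeta$. Then they are the only unit rank-one tensors $\mathbf t$ with $\langle\mathbf r,\mathbf t\rangle\ge\sigma$.*

*Proof* Here $o(1)$ denotes a quantity which tends to zero with $\zeta$, at a rate depending only on $m$ and $\mu$. For vectors $x,y,z$, let $x_C,y_C,z_C$ be the norms of their projections on $X_C,Y_C,Z_C$. By (C1) and the Cauchy–Schwarz inequality,

$$\sum_{v\in C}|\langle\mathbf t_v,x\otimes y\otimes z\rangle|\le x_Cy_Cz_C. \tag{5}$$

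Let $\mathbf t=x\otimes y\otimes z$ have unit factors and $\langle\mathbf r,\mathbf t\rangle\ge\sigma$. Call $C$ *heavy* if $x_C>\zeta^{1/3}$. There are at most $2m\zeta^{-2/3}$ heavy cells. By (5), all the other cells together contribute at most $2m\zeta^{1/3}$ to $\langle\mathbf r,\mathbf t\rangle$.

Let $\mathcal H$ be the union of the heavy cells. The Gram matrix of $(y_v)_{v\in\mathcal H}$ has identity diagonal blocks, and its other blocks have norm at most $\zeta$. So its norm is at most $1+2m\zeta^{1/3}$. The same holds for the $z_v$. With $w_v=|\langle y_v,y\rangle\langle z_v,z\rangle|$ we obtain

$$\sum_{v\in\mathcal H}w_v\le1+o(1),\qquad \sum_{v\in\mathcal H}|a_v\langle x_v,x\rangle|\,w_v\ge1-o(1). \tag{6}$$

Hence some $v\in\mathcal H$ has $|a_v\langle x_v,x\rangle|\ge1-o(1)$. It follows that $v\in U$ and $x=\pm x_v+o(1)$. Every other index $v'$ then satisfies $|\langle x_{v'},x\rangle|\le5/8+o(1)$, so (6) forces $w_v\ge1-o(1)$. After changes of sign, which preserve $|\langle\mathbf r,\mathbf t\rangle|$, we can write

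$$x=c_1x_v+x',\qquad y=c_2y_v+y',\qquad z=c_3z_v+z'.$$

Here $x',y',z'$ are orthogonal to $x_v,y_v,z_v$, their norms $s_1,s_2,s_3$ are $o(1)$, and $c_i=(1-s_i^2)^{1/2}$.

Expand $\mathbf r(x,y,z)$. The terms with one primed vector vanish by (3). By (C1), the family of $v$ contributes at most $\frac58s_2s_3$ to $|\mathbf r(x_v,y',z')|$, and nothing to the other two terms with two primes. By (5) and (P3), every other family contributes at most $\zeta s_is_j$ to each term with two primes. Finally, $|\mathbf r(x',y',z')|\le2ms_1s_2s_3$. Therefore

$$|\langle\mathbf r,\mathbf t\rangle|\le\sigma c_1c_2c_3+\tfrac58s_2s_3+o(1)\sum_is_i^2\le\sigma-\big(\tfrac3{16}-o(1)\big)\sum_is_i^2.$$

So all $s_i$ vanish, and the original tensor $\mathbf t$ equals $\mathbf t_v$. $\square$

*Proof of Proposition 1 for type I* Put $\Lambda g_i=\mathbf E_i$. Statement 1 follows from (P1).

Let $r=\sum\alpha_jg_j$ admit a step with margin $\mu$ at $g_i$. We have $|\langle r,g_j\rangle-\alpha_j|\le m\zeta\max_l|\alpha_l|$ for all $j$. If $4m\zeta\le\mu$, this gives $|\alpha_j|\le(1-\mu/2)|\alpha_i|$ for $j\ne i$. By homogeneity we may assume $\alpha_i=1$, and then $|\sigma-1|\le m\zeta$.

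For $U\subset\mathcal V_i$ put

$$\mathbf r_U=\Lambda r-\sigma\sum_{v\in\mathcal V_i\setminus U}\mathbf t_v.$$

By (P1) and (P2), each $\mathbf t_v$, $v\in U$, is singular for $\mathbf r_U$ with value $\sum_jG_{ij}\alpha_j=\sigma$. The coefficients on $\mathcal V_i\setminus U$ equal $1-\sigma$. So Lemma 4 applies whenever $U\neq\emptyset$, and the best rank-one approximations of $\mathbf r_U$ are exactly the tensors $\sigma\mathbf t_v$, $v\in U$.

Every run starts with $U=\mathcal V_i$ and thus removes one element of $U$ at each step. After $L$ steps it reaches $\Lambda r-\sigma\mathbf E_i=\Lambda r'$. $\square$

## 4 A Nearly Orthonormal Basis that Computes a Threshold Map

To apply Proposition 1, we must let the coherence tend to zero while the number of atoms and the margin stay fixed.

**Proposition 2** *Let $F$ and $\mathcal K$ be as in Theorem 3. There are $m$, $T_0$ and $\mu>0$ such that, for every $\delta>0$, one can find*

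- *$m$ linearly independent atoms with rational Gram matrix and coherence at most $\delta$,*
- *a rational $\omega>0$, and*
- *an injective linear map $\Theta_0$ into their span, rational in the basis of atoms,*

*with the following property. For each $\xi\in\mathcal K$, the pursuit goes from $\Theta_0\xi$ to $\omega\Theta_0F(\xi)$ in $T_0$ steps, all with margin $\mu$.*

Three orthonormal layers of atoms will apply a linear map to a memory vector. A fourth layer consists of slightly non-orthogonal pairs, and the order in which the two atoms of a pair are used performs a comparison.

### 4.1 The atoms

Let $p=q(k+1)$ and $\nu=4p+4(k+1)$. We view $\mathbb R^{2p}$ as $p$ pairs, and let $Z$ act on each pair by $Z(a,b)=(b,0)$. Let $J:\mathbb R^\nu\to\mathbb R^{2p}$ select the first $2p$ coordinates. For a small rational $\rho>0$ put

$$\eta=\rho^3,\qquad \tau=\eta^2.$$

Two matrices will be specified later. One is a rational $\nu\times\nu$ matrix $M$, which stays bounded as $\rho\to0$. The other is a real $4\nu\times\nu$ matrix $S$, independent of $\rho$, with $S^TS=I$.

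Put $B_0=B_1=\rho I$ and $B_2=\rho^4M$, and read the index $l$ modulo $3$. In a Euclidean space of large dimension choose matrices $P_0,P_1,P_2$, with $\nu$ columns each, such that

$$P_l^TP_l=I,\qquad P_{l+1}^TP_l=B_l.$$

This is possible because the prescribed Gram matrix is close to the identity. The matrix $Q_l=P_l-P_{l+1}B_l$ satisfies $Q_l^TP_{l+1}=0$ and $Q_l^TQ_l=I-B_l^TB_l$. By Lemma 1 there are rational $S_l$ with $S_l^TS_l=I-B_l^TB_l$ and $S_l\to S$ as $\rho\to0$. Write $S_l^+=(S_l^TS_l)^{-1}S_l^T$ and define

$$G_l=Q_lS_l^++Q'_l(I-S_lS_l^+).$$

Here each $Q'_l$ consists of $4\nu$ new orthonormal columns, orthogonal to everything chosen before. Then

$$G_l^TG_l=I,\qquad G_l^TP_{l+1}=0,\qquad P_l=G_lS_l+P_{l+1}B_l. \tag{7}$$

Finally, choose $D_0$ with $2p$ columns orthogonal to all the preceding vectors, and with Gram matrix $K=(1-\tau)I+\tau(Z+Z^T)$. Put

$$D=D_0-\eta P_0J^T,\qquad\text{so that}\qquad D^TD=I+\tau(Z+Z^T).$$

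The atoms are the $m=12\nu+2p$ columns of $G_0,G_1,G_2,D$. Their Gram matrix is rational and tends to the identity as $\rho\to0$. By (7),

$$P_0(I-\tau M)=G_0S_0+\rho G_1S_1+\rho^2G_2S_2,$$

so the columns of $P_0$ and $D_0$ are rational combinations of atoms.

### 4.2 One round

To *use* an atom $g$ means to replace $r$ by $r-\langle r,g\rangle g$, whether or not this choice is greedy. A *round* uses each atom once, layer by layer in the order $G_0,G_1,G_2,D$. By orthogonality, its result depends only on the order within each pair of $D$. We call a pair *reversed* if its second atom is used first.

Suppose that round $t$ starts from

$$r=\tau^t(P_0z_t+\eta D_0\lambda_t). \tag{8}$$

By (7), the first three layers turn $P_0z_t$ successively into $\rho P_1z_t$, $\rho^2P_2z_t$ and $\tau P_0Mz_t$. At that point $D^Tr=\tau^t\eta\,c_t$, where

$$c_t=K\lambda_t-\tau w_t,\qquad w_t=JMz_t.$$

The last layer subtracts $\tau^t\eta D\sigma_t$. If a pair of $c_t$ is $(a,b)$, the corresponding pair of $\sigma_t$ is $(a,b-\tau a)$, or $(a-\tau b,b)$ when the pair is reversed. Thus

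$$\sigma_t=Hc_t-\tau\kappa_t,\qquad H=I-\tau Z^T,$$

where $\kappa_t$ equals $(b,-a)$ on the reversed pairs and vanishes elsewhere.

The new residual has the form (8), with $z_{t+1}=Mz_t+J^T\sigma_t$ and $\tau\lambda_{t+1}=\lambda_t-\sigma_t$. Put $E=H(I-Z)$. Since $K=H^{-1}-\tau(I-Z)$, we obtain

$$\lambda_{t+1}=E\lambda_t+Hw_t+\kappa_t,\qquad z_{t+1}=Mz_t+J^T(\lambda_t-\tau\lambda_{t+1}). \tag{9}$$

Writing $u_t=Jz_t$, we record two consequences:

$$Hc_t=\lambda_t-\tau(\lambda_{t+1}-\kappa_t),\qquad u_{t+1}=H^{-1}(\lambda_{t+1}-\kappa_t)-\tau\lambda_{t+1}+Z\lambda_t. \tag{10}$$

### 4.3 The choice of $M$

Label the pairs by $(j,i)$, with $1\le j\le q$ and $0\le i\le k$, and let $n_{ji}$ enumerate $1,\dots,p$. For a small rational $\epsilon>0$, let $C\xi\in\mathbb R^{2p}$ have the pairs

$$a_{ji}=n_{ji}\xi_0+\epsilon\xi_i,\qquad b_{ji}=a_{ji}+\epsilon\,\ell_j(\xi).$$

Let $\kappa(\xi)$ have the pairs $(b_{ji},-a_{ji})$ for $j\in\mathcal J(\xi)$, and zero pairs otherwise. For each $j$ the linear map $\xi\mapsto(a_{j0},\dots,a_{jk})$ is invertible. So there is a rational matrix $\Phi$, independent of $\rho$, with

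$$\Phi\kappa(\xi)=F(\xi)\quad\text{for all }\xi.$$

Let $h=5p\,(2p,2p-1,\dots,1)\in\mathbb R^{2p}$, and define

$$W_2\xi=W_3\xi=\xi_0h,\qquad W_1=HC+2\tau W_2-\tau^2W_3,\qquad W_0=2\tau W_1-\tau^2W_2.$$

Write a memory vector as $z=(u,\hat u,\epsilon v)$, where $u,\hat u\in\mathbb R^{2p}$ and $v=(v^0,v^1,v^2,v^3)\in(\mathbb R^{k+1})^4$. Put $Wv=\sum_iW_iv^i$ and $R=E(I-\tau E)^{-1}$. We define $Mz=(w,\hat u',\epsilon v')$ by

$$\begin{aligned}
v'&=(\Phi(u-\hat u),v^0,v^1,v^2), &\qquad \bar\lambda&=Wv+R(u-\hat u),\\
w&=H^{-1}(Wv'-E\bar\lambda), & \hat u'&=w+\bar\lambda-\tau Wv'.
\end{aligned}$$

For fixed $\epsilon$, the matrix $M$ is rational and stays bounded as $\rho\to0$. The design is that of a deadbeat observer in control theory: $\hat u$ predicts $u$, and the prediction error reveals the outcome of the comparisons.

Put $\iota_t=u_t-\hat u_t$ and $\Delta_t=\lambda_t-\bar\lambda_t$. Substitution in (9) gives

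$$\lambda_{t+1}=Wv_{t+1}+E\Delta_t+\kappa_t,\qquad \iota_{t+1}=(I-\tau E)\Delta_t-\tau\kappa_t,\qquad \Delta_{t+1}=(I-\tau E)^{-1}\kappa_t. \tag{11}$$

Define $\Theta_0\xi=P_0z_0+\eta D_0\lambda_0$, where

$$v_0=(0,\xi,-\tau\xi,0),\qquad \lambda_0=Wv_0,\qquad u_0=\hat u_0=K\lambda_0.$$

This map is linear, injective and rational in the basis of atoms. Also $\iota_0=\Delta_0=0$. By (10) and (11),

$$Hc_0=(W_1-2\tau W_2+\tau^2W_3)\xi,\qquad\text{that is,}\qquad c_0=C\xi.$$

Consider the following *schedule* of four rounds. In round $0$, the pairs $(j,i)$ with $j\in\mathcal J(\xi)$ are reversed. No other reversals occur. Then $\kappa_0=\kappa(\xi)$ and $\kappa_1=\kappa_2=\kappa_3=0$. With $\xi'=F(\xi)$, the relations (11) give these exact values.

| $t$ | $\iota_t$ | $v_t$ | $\lambda_t$ |
|---|---|---|---|
| 0 | $0$ | $(0,\xi,-\tau\xi,0)$ | $(W_1-\tau W_2)\xi$ |
| 1 | $-\tau\kappa_0$ | $(0,0,\xi,-\tau\xi)$ | $(W_2-\tau W_3)\xi+\kappa_0$ |
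| 2 | $\kappa_0$ | $(-\tau\xi',0,0,\xi)$ | $W_3\xi-\tau W_0\xi'+R\kappa_0$ |
| 3 | $0$ | $(\xi',-\tau\xi',0,0)$ | $(W_0-\tau W_1)\xi'$ |
| 4 | $0$ | $(0,\xi',-\tau\xi',0)$ | $(W_1-\tau W_2)\xi'$ |

The choice of $W_0$ gives $\lambda_3=\tau\lambda_4$. Then (10) yields $c_3=0$ and $u_4=K\lambda_4$. So the last layer of round $3$ changes nothing, and we omit it. The schedule has $T_0=48\nu+6p$ steps, and it ends exactly at

$$\tau^4\,\Theta_0F(\xi).$$

This includes the case $F(\xi)=0$.

### 4.4 The schedule is greedy

For $\mathcal J\subset\{1,\dots,q\}$, let $\kappa^{\mathcal J}$ have the pairs $(n_{ji},-n_{ji})$ for $j\in\mathcal J$, and zero pairs otherwise. Let $\lambda_0^{\mathcal J}$ have the pairs $(n_{ji},n_{ji})$ for all $j$, and put

$$\lambda_1^{\mathcal J}=h+\kappa^{\mathcal J},\qquad \lambda_2^{\mathcal J}=h+(I-Z)\kappa^{\mathcal J}.$$

These two vectors differ from $h$ by at most $2p$ in each entry, so their entries are positive and strictly decreasing. Further put

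$$u_0^{\mathcal J}=\lambda_0^{\mathcal J},\qquad u_1^{\mathcal J}=h+Z\lambda_0^{\mathcal J},\qquad u_2^{\mathcal J}=\lambda_2^{\mathcal J}+Z\lambda_1^{\mathcal J},\qquad u_3^{\mathcal J}=Z\lambda_2^{\mathcal J},$$

$$z_t^{\mathcal J}=(u_t^{\mathcal J},u_t^{\mathcal J},0)\quad(t=0,1,3),\qquad z_2^{\mathcal J}=(u_2^{\mathcal J},u_2^{\mathcal J}-\kappa^{\mathcal J},0). \tag{12}$$

The finitely many vectors (12) are nonzero and independent of $\epsilon$ and $\rho$. For $\xi\in\mathcal K$ with pattern $\mathcal J$, the table and (10) show that $\lambda_0=C\xi+o(1)$ and

$$z_t=z_t^{\mathcal J}+O(\epsilon)+o(1)\quad(t\le3),\qquad \lambda_t=\lambda_t^{\mathcal J}+O(\epsilon)+o(1)\quad(t\le2). \tag{13}$$

From now on $o(1)$ refers to $\rho\to0$ with $\epsilon$ fixed. All estimates are uniform on $\mathcal K$.

Call $S$ *admissible* if, for each vector $z$ in (12), the entries of $Sz$ have nonzero and pairwise distinct absolute values. Admissible matrices are open and dense among those with $S^TS=I$. Fix one, and then fix $\epsilon$ small enough. For small $\rho$, each of the vectors $Sz_t$ $(t\le3)$ and $\lambda_t$ $(t\le2)$ then has entries whose absolute values are bounded, and bounded away from zero and from each other. For $\lambda_0$ this uses $\min_{\mathcal K}|\ell_j|>0$.

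Suppose that the entries of $\alpha$ have these properties, and that

$$r=s\Big(\sum_{i}\alpha_ig_i+o(1)\Big),\qquad s>0, \tag{14}$$

where the sum runs over one layer. The Gram matrix is $I+o(1)$. So the next pursuit step selects the atom with the largest $|\alpha_i|$, with coefficient $s(\alpha_i+o(1))$ and with a margin independent of $\rho$. The new residual has the form (14) with this term removed. By induction, the pursuit uses every atom of the layer once, in order of decreasing $|\alpha_i|$.

At the beginning of layer $G_l$ in round $t$, the scheduled residual is

$$\tau^t(\rho^lP_lz_t+\eta D_0\lambda_t)=\tau^t\rho^l\,(G_lSz_t+o(1)).$$

At the beginning of layer $D$ in round $t\le2$, it is

$$\tau^t(\tau P_0Mz_t+\eta D_0\lambda_t)=\tau^t\eta\,(D\lambda_t+o(1)).$$

Both have the form (14). In round $0$ the numbers $a_{ji}$ and $b_{ji}$ are positive, so the pursuit reverses the pair $(j,i)$ exactly when $\ell_j(\xi)>0$. In rounds $1$ and $2$ the entries of $\lambda_t$ are positive and decreasing, so it reverses no pair.

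By induction over the layers, the pursuit follows the schedule for all small $\rho$, with a margin $\mu$ independent of $\rho$ and $\xi$. This proves Proposition 2, with $\omega=\tau^4$. $\square$

### Proof of Theorem 3

Take $m$, $T_0$ and $\mu$ from Proposition 2, and then $\delta$ from Proposition 1. For this $\delta$, Proposition 2 supplies the atoms, $\omega$ and $\Theta_0$. Proposition 1 supplies the system, $L$ and $\Lambda$. Put $\Theta=\Lambda\Theta_0$ and $T=LT_0$.

Each pursuit step, with coefficient $\sigma\ne0$, is reproduced by $L$ updates. Each of them lowers the squared norm of the residual by $\sigma^2$, whatever the run. All the assertions follow. $\square$

## 5 Counter Machines and the Sequence of Angles

A *counter machine* has finitely many states, and counters $c_1,\dots,c_l\in\mathbb N$. In a non-halting state $s$ it tests whether one counter $c_{i(s)}$ is zero. Depending on the answer, it moves to a prescribed state and adds a prescribed integer vector to the counters, which remain nonnegative. We use the classical theorem [10] that for every recursively enumerable $\mathcal W$ there is such a machine which, started with counters $(c,0,\dots,0)$, halts if and only if $c\in\mathcal W$.

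Encode the state $s$ and the counters by

$$\xi=(1,2^{-c_1},\dots,2^{-c_l},e_s),$$

and let $\mathcal K$ be the closure of the set of codes. For each non-halting state $s$, take the two forms

$$\ell_{s,\pm}(\xi)=\pm\big(\xi_{i(s)}-\tfrac34\xi_0\big)-\xi_0+\xi_{l+s}.$$

All these forms have modulus at least $1/4$ on $\mathcal K$. At a code with non-halting state $s$, exactly one form is positive. It is $\ell_{s,+}$ if $c_{i(s)}=0$, and $\ell_{s,-}$ otherwise. If the corresponding instruction adds $(n_1,\dots,n_l)$ and moves to $s'$, put

$$M_{s,\pm}\xi=(\xi_0,2^{-n_1}\xi_1,\dots,2^{-n_l}\xi_l,\xi_0e_{s'}).$$

The resulting threshold map performs one move of the machine. At a halting code no form is positive, so $F(\xi)=0$.

### Proof of Theorem 1

Apply Theorem 3 to a machine for $\mathcal W$, and multiply $\Theta$ by a common denominator. The code of the input $c$ has the form $\xi'+2^{-c}\xi''$, with fixed integer vectors $\xi'$ and $\xi''$. Put $\mathbf a=\Theta\xi'$ and $\mathbf b=\Theta\xi''$.

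By homogeneity and induction, in every run from $\mathbf f_c$ the residual $\mathbf r_{nT}$ equals $2^c\omega^n\Theta$ applied to the code after $n$ moves. The intermediate norms are positive and do not depend on the run. If the machine never halts, no residual vanishes. If it halts after $n$ moves, the greedy rank is exactly $(n+1)T$. $\square$

For Theorem 2 we need the angles to distinguish two patterns.

**Lemma 5** *Let $\mathcal J\ne\mathcal J'$ be nonempty patterns. In Theorem 3 one can arrange that there are disjoint compact intervals $\mathcal I,\mathcal I'$ such that, for $\xi\in\mathcal K$, the sum $\theta_1+\dots+\theta_T$ lies in $\mathcal I$ if $\mathcal J(\xi)=\mathcal J$, and in $\mathcal I'$ if $\mathcal J(\xi)=\mathcal J'$.*

*Proof* Consider a pursuit step $r\mapsto r'$ with coefficient $\sigma$, and put $s=\|r'\|/\|r\|$. For type II it gives one angle, and $\pi/2-\theta=\varphi(s)$ with $\varphi=\arccos$. For type I it gives $L$ angles, and

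$$\sum\Big(\frac\pi2-\theta\Big)=\sum_{i=0}^{L-1}\operatorname{arccot}\sqrt{\frac{L\|r'\|^2}{\sigma^2}+i}=2\sqrt L\,\varphi(s)+O(1),\qquad \varphi(s)=\sqrt{\frac{1-s}{1+s}}.$$

The constant is absolute, because $\operatorname{arccot}\sqrt x$ is bounded and decreasing, and differs from $x^{-1/2}$ by a function integrable on $(0,\infty)$. In both cases $\varphi$ is continuous and strictly decreasing on $[0,1]$.

For a vector $\alpha$ without zero entries, let $\varrho_j$ be its norm after deleting the $j$ entries of largest modulus. Put $\psi(\alpha)=\sum_j\varphi(\varrho_j/\varrho_{j-1})$, with one term for each entry. This function is continuous on the set of such vectors.

Consider $\sum_{n\le T}(\pi/2-\theta_n)$, divided by $2\sqrt L$ for type I. By (13) and (14), on the pattern $\mathcal J$ this quantity is uniformly as close as we wish to

$$\Psi_{\mathcal J}(S)=3\sum_{t=0}^3\psi(Sz_t^{\mathcal J})+\sum_{t=0}^2\psi(\lambda_t^{\mathcal J}),$$

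provided that $\epsilon$, then $1/L_0$, and then $\rho$ are chosen small. It therefore suffices to find an admissible $S$ with $\Psi_{\mathcal J}(S)\ne\Psi_{\mathcal J'}(S)$.

Suppose there is none. By continuity, equality holds whenever $S^TS=I$ and the eight vectors $Sz_t^{\mathcal J}$, $Sz_t^{\mathcal J'}$ have no zero entry. By (12), the vector $z^*=z_2^{\mathcal J}$ is parallel to none of the other seven vectors $z_t^{\mathcal J},z_t^{\mathcal J'}$, since its component $u-\hat u$ has a different support. Choose a short vector $a$ orthogonal to $z^*$ and to none of the other seven.

For $0<\beta<1$ and small $x>0$, put $a_1=a+xz^*$ and $a_2=a+\beta xz^*$. Let $S$ have first rows $a_1^T$ and $a_2^T$, followed by

$$S'(I-a_1a_1^T-a_2a_2^T)^{1/2}.$$

Here $S'$ is a fixed matrix with orthonormal columns, chosen so that at $x=0$ none of these last rows annihilates any of the eight vectors. Then $S^TS=I$.

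Let $x\to0$. Every term of $\Psi_{\mathcal J}-\Psi_{\mathcal J'}$ other than $3\psi(Sz^*)$ has a limit independent of $\beta$. The two smallest entries of $Sz^*$ have ratio $\beta$, so $\psi(Sz^*)$ tends to a constant plus $\varphi(\beta/\sqrt{1+\beta^2})$. This depends on $\beta$, a contradiction. $\square$

### Proof of Theorem 2

Take a machine with two states and two counters.

- In state $1$, it adds $(-1,2)$ and stays if $c_1>0$. Otherwise it moves to state $2$.
- In state $2$, it adds $(2,-1)$ and stays if $c_2>0$. Otherwise it moves to state $1$.

Start it in state $1$ with counters $(1,0)$. The computation splits into phases $j=0,1,\dots$. Phase $j$ consists of $2^j$ executions of one loop instruction, followed by a change of state, and the two loop instructions alternate.

Multiply the matrix of the second loop instruction by $1/2$, which only rescales the codes. Apply Theorem 3, and Lemma 5 for the two loop patterns. Let $\mathbf f$ be the image of the initial code under $\Theta$, multiplied by a common denominator. It is unambiguous, and its greedy rank is infinite.

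Each phase is asymptotically as long as all the earlier phases together. So if the running means of a sequence converge, its means over the individual phases converge to the same limit.

For the sequence $\theta_n$, the phase means approach the disjoint intervals $\mathcal I/T$ and $\mathcal I'/T$ alternately. For the sequence $\log\sin\theta_n$, they approach $T^{-1}\log\omega$ and $T^{-1}\log(\omega/2)$ alternately, because $\|\Theta\xi\|$ is bounded above and away from zero on $\mathcal K$. Hence neither $\bar\theta_n$ nor $\|\mathbf r_n\|^{1/n}$ converges. $\square$

## 6 Concluding Remarks

For matrices and $A=I$, the greedy rank is the ordinary rank. In a sufficiently large format, either one more tensor factor or a suitable arbitrarily small perturbation of $A$ makes its finiteness undecidable. This does not conflict with the convergence theorem of [2], by which the algorithm always stops when it is given a positive tolerance.

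Our results concern the exact scheme (1), not its implementation by alternating least squares. The formats produced by the proof are very large, and the right-hand sides are specially constructed. We do not know whether termination is decidable in a small format such as $2\times2\times2$. Nor do we know whether the mean angle converges for almost every right-hand side, as the experiments in [2] suggest.
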